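# HOW LARGE MUST THE DUALITY-GAP PENALTY BE? A SHARP THRESHOLD FOR HYPERPARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalty methods solve bilevel hyperparameter optimization by adding $\beta$ times the lower-level duality gap to the validation loss. Their theory takes $\beta$ inversely proportional to the target accuracy, while implementations use a small constant. We determine how large $\beta$ must be for the selected model to predict well in least-squares regression. For the Lasso with Gaussian design, $p$ features and sparsity $s=p^\alpha$, there is a sharp threshold at $\beta=\log(p/s)$. Above it, the penalized problem attains the optimal sparse rate. Below it, every global solution loses a power of $p$. A logarithmic penalty also suffices for general comparable designs and several sparsity-inducing regularizers. For arbitrary convex regularizers, the worst-case price of a finite penalty is of order $p/\beta^2$. Finally, under a strong convexity condition on the training loss, centering the penalty removes the threshold: a constant $\beta$ then gives an oracle inequality for every family of norms.

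## 1 INTRODUCTION

A regularized estimator minimizes a training loss plus weighted regularizers,
$$\min_x\ l(x)+R_\lambda(x),\qquad R_\lambda=\sum_{i=1}^r\lambda_iR_i. \tag{1}$$
Choosing the weights with a validation loss $L$ leads to the bilevel problem
$$\min_{x,\ \lambda\in\Lambda}\ L(x)\quad\text{s.t.}\quad x\in\arg\min\,(l+R_\lambda). \tag{2}$$
When the $R_i$ are norms or seminorms, the lower-level duality based penalty method (LDPM) of Anonymous (n.d.) replaces (2) by
$$\min_{x,\ \lambda\in\Lambda,\ \rho,\ u}\ L(x)+\beta\Big[l(x)+l^*\Big(-\sum_i\rho_i\Big)+\sum_i\lambda_iu_i\Big]\quad\text{s.t.}\quad R_i(x)\le u_i,\ \ \rho_i\in\lambda_i\partial R_i(0). \tag{3}$$

The smoothness constant of (3) grows linearly in $\beta$, so first-order methods favor a small penalty. The LDPM paper recommends $\beta=1$ or $10$. Its guarantee, however, requires $\beta$ of order $1/\epsilon$ for accuracy $\epsilon$.

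A better uniform approximation bound cannot close this gap. Take $l(x)=\frac12\|y-x\|^2$ and $L(x)=\frac12\|y'-x\|^2$, where $y,y'\in\mathbb R^p$ are independent observations of one signal with unit noise. At $\lambda=0$, the values of (2) and (3) differ by $\|y-y'\|^2/(2+2\beta)\approx p/(1+\beta)$. We therefore study the prediction error of the selected model directly.

### 1.1 MAIN CONTRIBUTIONS

We compare solutions of (3) with an oracle that knows the true model and picks the best $\lambda$.

- **A sharp threshold.** For the Lasso with Gaussian design, the critical penalty is $\log(p/s)$, with leading constant exactly one. Below it, the error is at least $p^{1-o(1)}e^{-\beta}$. In particular, every constant penalty fails (Theorem 3.1).
- **Several regularizers.** Suppose the regularizer is generated by $M$ blocks of dimension $d$, as for the group, sparse group and sparse fused Lasso. Then a penalty of order $d+\log M$ gives an oracle inequality with leading constant close to one (Theorem 3.3).
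- **Arbitrary regularizers.** The price of a finite penalty is $O(p/\beta^2)$ for all convex regularizers, and the Euclidean norm attains this order (Theorem 3.4).
- **A formulation with constant penalty.** Replacing $l$ by $l-L/\beta$ in the lower level cancels the bias behind these thresholds. The constraints and the bilinear structure of (3) are unchanged (Theorem 4.1).

### 1.2 RELATED WORK

**Penalty Methods.** The duality reformulation behind (3) is due to H. Chen et al. (2024). Shen & Chen (2023), Kwon et al. (2023) and Anonymous (n.d.) control the difference between penalized and bilevel problems at rate $1/\beta$. In the example above, this approach needs $\beta$ of order $p$. Bai et al. (2026) study limits of approximate stationary points of gap reformulations. These works do not address the statistical error at a given penalty.

**Statistical Theory of Tuning.** Feng & Simon (2019) prove oracle inequalities for the exact problem (2), and Le et al. (2026) prove generalization bounds for tuning across tasks. In (2), each candidate model is independent of the validation responses. In (3), it is not. Our threshold is similar in spirit to the minimal penalties of Birgé & Massart (2007), surveyed by Arlot (2019), and to the critical Lasso parameter of Bellec (2018). Those results concern the complexity penalty or $\lambda$ itself, whereas $\lambda$ is optimized here.

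**Techniques.** We use degrees of freedom in the sense of Stein (1981) and Efron (2004); see Tibshirani & Taylor (2012) for the Lasso and Bellec & Zhang (2021) for fluctuations. Our exponential versions of Stein's identity come from the Gaussian change-of-variables formula (Ramer, 1974). Central differences have been used to reduce the bias of gradient estimates by Laborieux et al. (2021) and L. Chen et al. (2025). Section 4 shows that they also give an exact statistical cancellation, with no smoothness of the regularizer.

## 2 PENALIZATION FRAMEWORK

This section states the model and relates the penalized value to the prediction error. Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences, and $\eta_0>0$ is a small absolute constant.

### 2.1 THE PENALIZED PROBLEM UNDER A STATISTICAL MODEL

**Assumption 2.1.** The losses are $l(x)=\frac12\|y-Ax\|^2$ and $L(x)=\frac12\|y'-A'x\|^2$, where
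$$y=Ax^*+\xi\in\mathbb R^n,\qquad y'=A'x^*+\xi'\in\mathbb R^{n'},$$
and $\xi,\xi'$ are independent standard Gaussian vectors. Each $R_i:\mathbb R^p\to[0,\infty)$ is convex with $R_i(0)=0$, and $\sum_iR_i$ is coercive. The search set is $\Lambda=[\lambda_{\min},\lambda_{\max}]^r$ with $\lambda_{\min}>0$, and $\beta\ge1$.

This assumption is in force throughout. Unit noise variance is a choice of scale. Our losses are sums; for averaged losses, the penalty levels below are multiplied by $n/n'$.

Write $t=1/\beta$. Let $V(\lambda,\tau)$ be the minimum of $l+\tau L+R_\lambda$, and let $x_{\lambda,\tau}$ be its minimizer of least norm. The trained model is $x_\lambda=x_{\lambda,0}$.

**Lemma 2.2.** *If the $R_i$ are seminorms, minimizing (3) over $(\rho,u)$ gives*
$$\min_{x,\ \lambda\in\Lambda}\ L(x)+\beta\,[\,l(x)+R_\lambda(x)-V(\lambda,0)\,]. \tag{4}$$

Problem (4) makes sense for all convex $R_i$, so our results also cover value-function penalties. For fixed $\lambda$, it is minimized by $x_{\lambda,t}$, with value
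$$\Phi(\lambda)=\beta\,[V(\lambda,t)-V(\lambda,0)].$$
An *$\epsilon$-solution* is a pair $(\hat x,\hat\lambda)$ whose objective is within $\epsilon$ of the infimum. We consider both the returned model $\hat x$ and the retrained model $x_{\hat\lambda}$. The prediction error and the oracle error are
$$\operatorname{err}(x)=\|A'(x-x^*)\|^2,\qquad \operatorname{err}^*=\inf_{\lambda\in\Lambda}\operatorname{err}(x_\lambda).$$

**Assumption 2.3.** There are a closed set $\mathcal X\ni x^*$ and constants $0<a\le b$ such that
$$a\|A(x-\tilde x)\|^2\le\|A'(x-\tilde x)\|^2\le b\|A(x-\tilde x)\|^2\qquad(x,\tilde x\in\mathcal X).$$

Put $\kappa=b/a$. Let $\mathcal E$ be the event that $x_{\lambda,\tau}\in\mathcal X$ for all $\lambda\in\Lambda$ and $\tau\in[0,1]$. If the two Gram matrices are comparable, we take $\mathcal X=\mathbb R^p$, and $\mathcal E$ always occurs. This includes replicated designs $A'=A$ of any rank. For independent designs with $p>n$, we will take $\mathcal X$ to be a set of sparse vectors.

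### 2.2 RELATION BETWEEN PENALIZED VALUE AND PREDICTION ERROR

The value $\Phi(\lambda)$ is the average of $L(x_{\lambda,\tau})$ over $\tau\in[0,t]$. It thus evaluates the validation loss at models that were partly fitted to the validation data. The resulting optimism is governed by degrees of freedom.

For $\tau>0$, form the stacked design and response
$$B=\begin{pmatrix}A\\ \sqrt\tau A'\end{pmatrix},\qquad \tilde y=\begin{pmatrix}y\\ \sqrt\tau y'\end{pmatrix}.$$
Let $\operatorname{df}=\operatorname{df}(\lambda,\tau)$ be the divergence of the Lipschitz map $\tilde y\mapsto Bx_{\lambda,\tau}$. Write $m=A(x_{\lambda,\tau}-x^*)$ and $e=A'(x_{\lambda,\tau}-x^*)$.

**Lemma 2.4.** *Suppose Assumption 2.3 holds. Fix $\lambda$, $\tau\in(0,1]$, $\eta\in(0,\frac12]$ and $z>0$. Outside an event of probability at most $2e^{-z}$, the inclusion $x_{\lambda,\tau}\in\mathcal X$ implies*
$$\langle\xi',e\rangle\le(1+\eta)\tau b\operatorname{df}+\frac\eta2\|e\|^2+\frac z\eta, \tag{5}$$
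$$\frac{1-\eta/2}{1+\tau b}\operatorname{df}\le\langle\xi,m\rangle+\frac\eta2\|m\|^2+\frac z\eta. \tag{6}$$

Fix $\eta\in(0,\eta_0]$, $\delta\in(0,1)$ and any $Y\ge\mathbb E(\|y\|^2+\|y'\|^2)$. Set
$$H=r\log\Big(2+2\beta Y\log\frac{\lambda_{\max}}{\lambda_{\min}}\Big),\qquad z=H+\log\frac8{\eta\delta}.$$
Let $\Lambda_0$ consist of the points of $\Lambda$ whose coordinates have the form $\lambda_{\min}(1+\frac1{\beta Y})^j$ with integers $j\ge0$. Then $|\Lambda_0|\le e^H$. Put $T=\lceil1/\eta\rceil$ and $\tau_j=jt/T$. A *grid pair* is a pair $(\lambda,\tau_j)$ with $\lambda\in\Lambda_0$ and $1\le j\le T$. The grid is used only in the analysis.

**Proposition 2.5.** *Suppose Assumption 2.3 holds and $\beta\ge\max\{\kappa,b/\eta^2\}$. There is an event $\Omega$ of probability at least $1-\delta/2$ with the following properties. On $\Omega\cap\mathcal E$, inequalities (5) and (6) hold at all grid pairs. If, in addition, $w,Z\ge0$ satisfy*
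$$\operatorname{df}\le w\|m\|^2+Z\quad\text{at all grid pairs}, \tag{7}$$
*then every $\epsilon$-solution and each $x\in\{\hat x,x_{\hat\lambda}\}$ satisfy*
$$\Big(1-\frac{\kappa w}\beta-C\eta\Big)\operatorname{err}(x)\le\operatorname{err}^*+\frac{C(z+\epsilon)}\eta+\frac{CbZ}\beta.$$

So it suffices for the penalty to dominate the ratio of degrees of freedom to error. The proofs are in Appendix A.

## 3 CHOOSING THE PENALTY PARAMETER

We first locate the exact threshold for one $\ell_1$ regularizer. We then treat several regularizers and general designs.

### 3.1 SINGLE REGULARIZATION TERM

**Theorem 3.1.** *Let $R_\lambda=\lambda\|\cdot\|_1$. Let $A$ and $A'$ have independent $N(0,1/n)$ entries, independent of the noise. Let $p\to\infty$ with $n/p$ and $n'/p$ in a compact subset of $(0,\infty)$. Fix $\alpha\in[0,1)$ and $\zeta>0$. Suppose that the deterministic vector $x^*$ and the parameters satisfy*
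$$\|x^*\|_0\le p^\alpha,\qquad\|x^*\|\le p,\qquad\Lambda=[(\log p)^{1/4},\,p],\qquad1\le\beta\le p^2.$$
*With probability tending to one, the following hold for every $1$-solution and each $x\in\{\hat x,x_{\hat\lambda}\}$.*

*(a) The oracle error is $\operatorname{err}^*=O(p^\alpha\log p)$.*

*(b) For any given sequence $q\to\infty$ with $q\le\min\{\beta,\log p\}$,*
$$\Big(1-\frac q\beta-\zeta\Big)\operatorname{err}(x)\le\operatorname{err}^*+O(\log p+pe^{-q}).$$

*(c) If $\beta\le(1-\alpha-\zeta)\log p$, then*
$$\operatorname{err}(x)\ge p^{1-o(1)}e^{-\beta}\ge p^{\alpha+\zeta-o(1)}.$$

Taking $q=(1-\alpha)\log p$ in (b) identifies the threshold
$$\beta_c=(1-\alpha)\log p.$$
If $\liminf\beta/\beta_c>1$, the error is $O(p^\alpha\log p)$, the optimal sparse rate. If $\limsup\beta/\beta_c<1$, it is larger by a power of $p$. For constant $\beta$, it is at least $p^{1-o(1)}$, even when $x^*=0$. The threshold does not depend on the split ratio $n'/n$.

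The theorem allows $p>n+n'$. In that regime a lower cutoff on $\lambda$ is needed, because at $\lambda=0$ any vector interpolating both samples solves (4). Our cutoff is far below the usual level $\sqrt{2\log p}$.

### 3.2 MULTIPLE REGULARIZATION TERMS

**Assumption 3.2.** The $R_i$ are seminorms. There are subspaces $E_1,\dots,E_M$ of dimension at most $d$ such that, for every $\lambda\in\Lambda$, each extreme point of $\{R_\lambda\le1\}$ lies in some $E_j$.

For the Lasso and its weighted versions, $d=1$ and $M=p$. For the group and sparse group Lasso, $M$ is the number of groups and $d$ is the largest group size. For the sparse fused Lasso on a chain, decomposing a vector into its level sets shows that the extreme points are multiples of interval indicators. Hence $d=1$ and $M\le p^2$.

**Theorem 3.3.** *Suppose Assumptions 2.3 and 3.2 hold, $\beta\ge\max\{\kappa,b/\eta^2\}$ and $q\ge0$. Outside an event of probability at most $\delta$, whenever $\mathcal E$ occurs, every $\epsilon$-solution and each $x\in\{\hat x,x_{\hat\lambda}\}$ satisfy*
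$$\Big(1-\frac{\kappa\,(2q+d\log(1/\eta))}\beta-C\eta\Big)\operatorname{err}(x)\le\operatorname{err}^*+\frac{C(z+\epsilon)}\eta+CMe^{-q}.$$

With $q=\log M$, the last term is a constant. For the Lasso with any replicated design and any signal, $\beta\ge(2+\zeta)\log p$ therefore suffices for large $p$. No sparsity or incoherence is needed.

Without Assumption 3.2, the exponential decay in $\beta$ becomes quadratic.

**Theorem 3.4.** *(a) Suppose Assumption 2.3 holds and $\beta\ge\max\{\kappa,b/\eta^2\}$. Outside an event of probability at most $\delta$, whenever $\mathcal E$ occurs, every $\epsilon$-solution and each $x\in\{\hat x,x_{\hat\lambda}\}$ satisfy*
$$(1-C\eta)\operatorname{err}(x)\le\operatorname{err}^*+\frac C\eta\Big(z+\epsilon+\frac{b\kappa\operatorname{rank}A}{\beta^2}\Big).$$

*(b) Let $A=A'=I_p$, $x^*=0$, $R_\lambda=\lambda\|\cdot\|$, $\Lambda=[\sqrt p/2,2\sqrt p]$ and $1\le\beta=o(\sqrt p)$. With probability tending to one, $\operatorname{err}^*=0$, while the exact solution has $\operatorname{err}(\hat x)=\operatorname{err}(x_{\hat\lambda})\ge p/(6\beta^2)$.*

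The proofs are in Appendix B.

## 4 A CENTERED PENALTY FORMULATION

The function $\Phi$ is a forward difference of $V(\lambda,\cdot)$. We now use the central difference.

Suppose $A'^\top A'\preceq bA^\top A$, which holds for some $b$ whenever $l$ is strongly convex. For $\beta\ge2b$, the function $l-tL$ is convex and bounded below. Consider
$$\min_{x,\ \lambda\in\Lambda}\ \frac\beta2\big[(l+tL+R_\lambda)(x)-V(\lambda,-t)\big]. \tag{8}$$
This is (4) with training loss $l-tL$ and penalty $\beta/2$. For seminorms, lower-level duality turns it into
$$\min_{x,\ \lambda\in\Lambda,\ \rho,\ u}\ \frac\beta2\Big[(l+tL)(x)+(l-tL)^*\Big(-\sum_i\rho_i\Big)+\sum_i\lambda_iu_i\Big]$$
under the constraints of (3). It therefore has the form for which LDPM was designed.

**Theorem 4.1.** *Suppose $A'^\top A'\preceq bA^\top A$ and $\beta\ge\max\{1,2b\}$. Fix $\epsilon\ge0$, and let $(\hat x,\hat\lambda)$ be a measurable $\epsilon$-solution of (8).*

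*(a) For arbitrary convex regularizers,*
$$(1-C\eta)\,\mathbb E\operatorname{err}(\hat x)\le\inf_{\lambda\in\Lambda}\mathbb E\operatorname{err}(x_{\lambda,-t})+\frac{C(H+\epsilon)}\eta.$$

*(b) Suppose the $R_i$ are seminorms and $A'^\top A'=bA^\top A$. With $c=\sqrt{1+b/\beta^2}$,*
$$(1-C\eta)\,\mathbb E\operatorname{err}(\hat x)\le\frac{\beta^2+b}{(\beta-b)^2}\ \inf_{\lambda:\ c\lambda\in\Lambda}\mathbb E\operatorname{err}(x_\lambda)+\frac{C(H+\epsilon)}\eta.$$

*(c) For the Lasso, suppose $b=O(1)$ and the eigenvalues of $A^\top A$ lie between two positive constants. If $\Lambda$ contains a sufficiently large constant multiple of $\sqrt{\log p}$, then $\mathbb E\operatorname{err}(\hat x)=O(\|x^*\|_0\log p+H+\epsilon)$.*

In the example of Theorem 3.4(b) with $\beta=2$, centering reduces the error from order $p$ to $O(\log p)$. Part (c) applies, with high probability over the designs, in the setting of Theorem 3.1 with $n\ge2p$. There a sufficiently large constant centered penalty attains the sparse rate, and no constant uncentered penalty does. The proof is in Appendix C.

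## 5 CONCLUSIONS

The penalty parameter controls how much validation noise enters the selection of hyperparameters. The required level is logarithmic for the Lasso and, up to logarithms, $\sqrt p$ for general norms. After centering, a constant suffices.

The results concern least squares with Gaussian noise and approximate global solutions; they do not cover arbitrary stationary points. We have not determined whether the factor $2$ and the linear dependence on $d$ in Theorem 3.3 are necessary. It also remains open how to center the penalty when $l-L/\beta$ is nonconvex.

## REFERENCES

Anonymous. Lower-level duality based penalty methods for hyperparameter optimization. Manuscript under double-blind review, n.d.

S. Arlot. Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277, 2019.

X. Bai, S. Zeng, and J. Zhang. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

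P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138, 2007.

H. Chen, H. Xu, R. Jiang, and A. M.-C. So. Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. arXiv:2403.00314, 2024.

L. Chen et al. Faster gradient methods for highly-smooth stochastic bilevel optimization. Preprint, 2025.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

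B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99, 2004.

J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297, 2019.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. In *ICML*, 2023.

A. Laborieux et al. Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Frontiers in Neuroscience*, 15, 2021.

T. Q. Le, A. T. Nguyen, and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 2016.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206, 1986.

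R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15, 1974.

H. Shen and T. Chen. On penalty-based bilevel gradient descent method. In *ICML*, 2023.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 40, 2012.

## A PROOFS FOR SECTION 2

We use two standard facts. First, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2z}$ with probability at most $e^{-z}$. Second, for $\tau\ge0$, the optimality condition at $x_{\lambda,\tau}$ gives
$$(l+\tau L+R_\lambda)(x)\ge V(\lambda,\tau)+\tfrac12\|A(x-x_{\lambda,\tau})\|^2+\tfrac\tau2\|A'(x-x_{\lambda,\tau})\|^2. \tag{9}$$
We write $W(\lambda)=2\Phi(\lambda)-\|\xi'\|^2$. By (9), every $\epsilon$-solution satisfies
$$W(\hat\lambda)\le\inf_\Lambda W+2\epsilon,\qquad\|A'(\hat x-x_{\hat\lambda,t})\|^2\le2\epsilon. \tag{10}$$

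### A.1 PROOF OF LEMMA 2.2

The optimal $u_i$ is $R_i(x)$. The sum $\sum_i\rho_i$ ranges over $\partial R_\lambda(0)$, whose indicator function is $R_\lambda^*$. Since $l$ and $R_\lambda$ are finite and convex, Fenchel duality shows that the minimum of $l^*(-\sum_i\rho_i)$ is $-V(\lambda,0)$. ∎

### A.2 PROOF OF LEMMA 2.4

The map $\mu(\tilde y)=Bx_{\lambda,\tau}$ is the proximal map of the closed convex function $f\mapsto\inf\{R_\lambda(x):Bx=f\}$. It is therefore firmly nonexpansive and is the gradient of a convex function. Almost everywhere, it has a symmetric Jacobian $J$ with $0\preceq J\preceq I$. The diagonal blocks of $J$ are $J_1=\partial m/\partial\xi$ and $J_2=\partial e/\partial\xi'$, and $\operatorname{df}=\operatorname{tr}J_1+\operatorname{tr}J_2$.

Consider a density point of $\{\tilde y:x_{\lambda,\tau}\in\mathcal X\}$ that belongs to this set and at which $J$ exists. Every direction is a limit of rescaled displacements within the set. By Assumption 2.3, every vector $(f_1,f_2)$ in the range of $J$ then satisfies $\|f_2\|^2\le\tau b\|f_1\|^2$. Applying this to the eigenvectors of $J$ with positive eigenvalue gives $\operatorname{tr}J_2\le\tau b\operatorname{tr}J_1$. Hence, almost surely on $\{x_{\lambda,\tau}\in\mathcal X\}$,
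$$\operatorname{tr}J_2\le\tau b\operatorname{df},\qquad\operatorname{df}\le(1+\tau b)\operatorname{tr}J_1. \tag{11}$$

For fixed $\xi'$, the map $\xi\mapsto m$ is $1$-Lipschitz. For fixed $\xi$, so is $\xi'\mapsto e$. Thus $\xi\mapsto\xi+\eta m$ and $\xi'\mapsto\xi'-\eta e$ are injective Lipschitz maps. The area formula, applied to the Gaussian density, yields
$$\mathbb E\Big[\det(I+\eta J_1)\exp\big(-\eta\langle\xi,m\rangle-\tfrac{\eta^2}2\|m\|^2\big)\Big]\le1,$$
$$\mathbb E\Big[\det(I-\eta J_2)\exp\big(\eta\langle\xi',e\rangle-\tfrac{\eta^2}2\|e\|^2\big)\Big]\le1.$$
The eigenvalues of $J_1$ and $J_2$ lie in $[0,1]$, so
$$\log\det(I+\eta J_1)\ge\eta(1-\eta/2)\operatorname{tr}J_1,\qquad\log\det(I-\eta J_2)\ge-\eta(1+\eta)\operatorname{tr}J_2.$$
Markov's inequality and (11) now give (5) and (6). ∎

### A.3 PROOF OF PROPOSITION 2.5

Let $\Omega$ be the event on which the following three statements hold:

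1. No grid pair falls in the exceptional event of Lemma 2.4.
2. $|\langle\xi',A'(x_\lambda-x^*)\rangle|\le\sqrt{2z\operatorname{err}(x_\lambda)}$ for all $\lambda\in\Lambda_0$.
3. $\|y\|^2+\|y'\|^2\le6Yz$.

Since $x_\lambda$ is independent of $\xi'$, the failure probability is at most $(2T+3)e^{H-z}\le\delta/2$. We work on $\Omega\cap\mathcal E$. Put $\chi=\kappa w/\beta$ and $Q=z/\eta+bZ/\beta$. The claim is trivial when its left-hand coefficient is nonpositive, so assume $1-\chi-C\eta>0$.

**Rounding.** Given $\bar\lambda\in\Lambda$, round each coordinate down to obtain $\lambda\in\Lambda_0$. For $\tau\in[0,1]$, evaluating at $x=0$ gives $V(\lambda,\tau)\le\frac12(\|y\|^2+\|y'\|^2)$. Therefore
$$V(\lambda,\tau)\le(l+\tau L+R_\lambda)(x_{\bar\lambda,\tau})\le V(\bar\lambda,\tau)\le V(\lambda,\tau)+\frac{\|y\|^2+\|y'\|^2}{2\beta Y}. \tag{12}$$
Combining this with (9) gives
$$W(\lambda)\le W(\bar\lambda)+6z,\qquad\|A'(x_{\bar\lambda,\tau}-x_{\lambda,\tau})\|^2\le6z\quad(\tau\in\{0,t\}). \tag{13}$$
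For $\tau=0$, we also used Assumption 2.3 and $b\le\beta$.

**Lower bound on the grid.** Fix $\lambda\in\Lambda_0$. Write $x_j=x_{\lambda,\tau_j}$ and $e_j=A'(x_j-x^*)$ for $0\le j\le T$. By (5), (7) and $\|m\|^2\le\|e\|^2/a$,
$$\langle\xi',e_j\rangle\le\Big(\frac\eta2+(1+\eta)\frac{\chi j}T\Big)\|e_j\|^2+2Q\qquad(j\ge1). \tag{14}$$
Monotonicity of $\partial R_\lambda$ gives
$$\|A(x_j-x_0)\|^2\le\tau_j\langle\xi'-e_j,\,e_j-e_0\rangle.$$
Use Assumption 2.3, the bound $b\tau_j\le\eta^2$, inequality (14) and statement 2 above. They imply
$$\|e_j-e_0\|^2\le C\eta^2(\|e_j\|^2+\|e_0\|^2+Q).$$
For small $\eta_0$, the term $\|e_j\|^2\le2\|e_0\|^2+2\|e_j-e_0\|^2$ can be absorbed. It follows that
$$\big|\|e_j\|^2-\|e_0\|^2\big|\le C\eta(\|e_0\|^2+Q). \tag{15}$$

Evaluating the problem with weight $\tau_{j-1}$ at $x_j$ shows that $V(\lambda,\tau_j)-V(\lambda,\tau_{j-1})\ge(t/T)L(x_j)$. Summing over $j$,
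$$W(\lambda)\ge\frac1T\sum_{j=1}^T\big(\|e_j\|^2-2\langle\xi',e_j\rangle\big).$$
The average of $2j/T$ is $1+1/T\le1+\eta$. So (14) and (15) give
$$W(\lambda)\ge(1-\chi-C\eta)\max\{\|e_0\|^2,\|e_T\|^2\}-CQ. \tag{16}$$

**Comparison with the oracle.** For $\lambda\in\Lambda_0$, we have $\Phi(\lambda)\le L(x_\lambda)$, and hence $W(\lambda)\le(1+\eta)\operatorname{err}(x_\lambda)+2z/\eta$. By (13),
$$\inf_\Lambda W\le(1+C\eta)\operatorname{err}^*+Cz/\eta.$$
Now round $\hat\lambda$ to $\lambda\in\Lambda_0$. By (10) and (13), we have $W(\lambda)\le\inf_\Lambda W+2\epsilon+6z$. The same inequalities give, for both choices of $x$,
$$\operatorname{err}(x)\le(1+\eta)\max\{\|e_0\|^2,\|e_T\|^2\}+C(z+\epsilon)/\eta.$$
Combine these bounds with (16) and divide by $1+C\eta$. ∎

## B PROOFS FOR SECTION 3

### B.1 PROOF OF THEOREM 3.1

In this subsection, the constants in $O(\cdot)$ may depend on the fixed parameters. Let $\operatorname{soft}(u,\lambda)=\operatorname{sign}(u)(|u|-\lambda)_+$, applied coordinatewise. Set
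$$\nu=\frac{n'}n,\quad s=\|x^*\|_0,\quad k=\Big\lfloor\frac p{(\log p)^5}\Big\rfloor,\quad K=3600k,\quad\varrho=\frac1{(\log p)^2},\quad\omega=\frac1{\log p}.$$
Let $g=A^\top\xi$ and $g'=A'^\top\xi'$. Conditionally on $(\xi,\xi')$, the entries of $g+\tau g'$ are independent centered normal variables with variance
$$\sigma_\tau^2=(\|\xi\|^2+\tau^2\|\xi'\|^2)/n.$$

The singular values of an $n\times K$ standard Gaussian matrix lie within $\sqrt K+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Also $K\log(ep/K)=o(\varrho^2p)$. By union bounds and Gaussian concentration, the following hold with probability tending to one.

- **(G1)** Both $\|Av\|^2$ and $\|A'v\|^2/\nu$ lie within a factor $1\pm\varrho$ of $\|v\|^2$, for all $K$-sparse $v$.
- **(G2)** $\max_{|I|=k}(\|g_I\|+\|g'_I\|)=O(\sqrt{k\log\log p})$ and $\|g\|_\infty+\|g'\|_\infty=O(\sqrt{\log p})$.
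- **(G3)** Both $\|\xi\|^2/n$ and $\|\xi'\|^2/n'$ lie in $[1-\varrho,1+\varrho]$.

For $\lambda\in\Lambda$ and $\tau\in[0,1]$, put $x=x_{\lambda,\tau}$, $v=x-x^*$ and
$$G=\frac{A^\top A+\tau A'^\top A'}{1+\tau\nu},\qquad h=\frac{g+\tau g'}{1+\tau\nu},\qquad\tilde\lambda=\frac\lambda{1+\tau\nu}.$$
The optimality condition is $h-Gv\in\tilde\lambda\,\partial\|x\|_1$. The next lemma compares $x$ with $x^\circ=\operatorname{soft}(x^*+h,\tilde\lambda)$. Its first part is the usual restricted eigenvalue argument (Bickel et al., 2009).

**Lemma B.1.** *Under (G1) and (G2), for large $p$ and all such $(\lambda,\tau)$, we have $\|x\|_0\le300k$, $\|x^\circ\|_0\le2k$, and*
$$\|x-x^\circ\|\le\varrho\|v\|,\qquad\|x\|_0\le\#\{j:|x_j^*+h_j|>\tilde\lambda-\omega\}+\frac{\|v\|^2}{(\log p)^2}. \tag{17}$$

*Proof.* Since $\lambda\ge(\log p)^{1/4}$, (G2) gives $\|h_I\|\le\tilde\lambda\sqrt k/2$ whenever $|I|=k$. So at most $k$ entries of $h$ exceed $\tilde\lambda/2$ in absolute value. As $s\le k$, we get $\|x^\circ\|_0\le2k$. Optimality gives
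$$v^\top Gv\le\langle h,v\rangle+\tilde\lambda(\|x^*\|_1-\|x\|_1)\le\tfrac52\tilde\lambda\sqrt k\,\|v\|-\tfrac12\tilde\lambda\|v\|_1.$$
In particular, $\|v\|_1\le5\sqrt k\|v\|$.

Split $v$ into blocks of $K$ entries, in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|v\|_1/\sqrt K\le\|v\|/12$. By (G1) and the triangle inequality, $\sqrt{v^\top Gv}\ge\|v\|/2$. Hence $v^\top Gv\le25\tilde\lambda^2k$.

Suppose $\|x\|_0>300k$. Then the support of $x$ contains a set $I$ of size $299k$ on which $|h_j|\le\tilde\lambda/2$, and so $|(Gv)_j|\ge\tilde\lambda/2$. This gives the contradiction
$$299k\tilde\lambda^2/4\le\|(Gv)_I\|^2\le(1+\varrho)\,v^\top Gv\le50k\tilde\lambda^2.$$

Finally, optimality can be written as $x=\operatorname{soft}(x^*+h+(I_p-G)v,\tilde\lambda)$. On the union of the supports of $x$, $x^\circ$ and $x^*$, the vector $(I_p-G)v$ has norm at most $\varrho\|v\|$ by (G1). This proves the first bound in (17). At most $(\varrho/\omega)^2\|v\|^2$ of those entries have magnitude at least $\omega$, which proves the second. ∎

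The threshold constant comes from the following scalar estimate.

**Lemma B.2.** *Fix $\eta\le\eta_0$ and let $q$ be sufficiently large. For $U\sim N(0,1)$, $\theta\in\mathbb R$ and $0\le\omega'\le\min\{\lambda,2/q\}$,*
$$\mathbb P(|\theta+U|>\lambda-\omega')\le(1+C\eta)\,\mathbb E\min\big\{q(\operatorname{soft}(\theta+U,\lambda)-\theta)^2,\ \eta^{-2}\big\}+e^{-q}.$$

*Proof.* Assume $\theta\ge0$. Put $c=\sqrt{2q}$, $X=\operatorname{soft}(\theta+U,\lambda-\omega')$ and $\Delta=\operatorname{soft}(\theta+U,\lambda)-\theta$. Let $\pi_0=\mathbb P(X\ne0)$ be the left side, and let $S$ be the expectation on the right. Note that $|\Delta-(X-\theta)|\le\omega'$.

If $\lambda-\omega'-\theta>c$, then $\pi_0\le2\mathbb P(U>c)\le e^{-q}$. Otherwise we distinguish three cases.

*Case 1: $\pi_0\ge\eta^3$.* Away from zero, $X$ has density at most $1/2$. So $\mathbb P(X\ne0,\,|\Delta|<2/c)\le2/c+\omega'\le\pi_0/2$. When $|\Delta|\ge2/c$, we have $q\Delta^2\ge2$. Hence $S\ge\pi_0$.

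*Case 2: $\pi_0<\eta^3$ and $\theta\ge\eta/c$.* With probability at least $1/2$, we have $\Delta=-\theta$. Hence $S\ge\eta^2/4\ge\pi_0$.

*Case 3: $\theta<\eta/c$.* Both activation thresholds $\lambda-\omega'\mp\theta$ are at most $c+1$. The normal hazard rate at $u$ is at most $u_++1$. Thus
$$\mathbb P(|X|>u\mid X\ne0)\ge e^{-(c+3)u}\qquad(0\le u\le1).$$
For large $q$, we also have $c|\Delta|\ge c|X|-2\eta$. With $\Xi$ a standard exponential variable, it follows that
$$S/\pi_0\ge\mathbb E\min\{(\Xi-2\eta)_+^2/2,\ \eta^{-2}\}-o(1)\ge e^{-2\eta}(1-6\eta^2)-o(1),$$
uniformly as $q\to\infty$. The right side is at least $1-C\eta$. ∎

**Proof of (a).** Take $\tau=0$ and $\lambda\in\Lambda$ of order $\sqrt{\log p}$ with $\lambda\ge\|g\|_\infty$. Then $\|x^\circ-x^*\|^2\le4\lambda^2s$. Apply (17) and (G1).

**Proof of (b).** Let $\mathcal X$ be the set of $300k$-sparse vectors. By (G1), Assumption 2.3 holds with $b=O(1)$ and $\kappa\to1$. By Lemma B.1, the event $\mathcal E$ occurs. Fix a small $\eta$, and take $Y=p^3$ and $\delta=1/p$. The grid is then deterministic, and $z=O(\log p)$. Since $\beta\to\infty$, Proposition 2.5 applies conditionally on the designs. It remains to verify (7).

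On the set of data for which $x$ has a given support $I$, the fit lies in the range of the columns $B_I$. At almost every point of that set, so does the range of $J$. Hence $\operatorname{df}\le\|x\|_0$ almost surely.

Now condition on noise vectors satisfying (G3). At a grid pair, $h$ has independent normal entries. Their variance tends to one because $\tau\le1/\beta\to0$. After rescaling, Lemma B.2 applies to every coordinate.

For independent variables in $[0,D]$ with sum $\Sigma$, Chernoff's method gives
$$|\Sigma-\mathbb E\Sigma|\le\eta\,\mathbb E\Sigma+Dz/\eta$$
with probability at least $1-2e^{-z}$. Apply this to the indicators and to the truncated squares in Lemma B.2, and take a union bound. With probability $1-O(\delta)$, all grid pairs satisfy
$$\#\{j:|x_j^*+h_j|>\tilde\lambda-\omega\}\le(1+C\eta)\,q\,\|x^\circ-x^*\|^2+C(pe^{-q}+z/\eta^3).$$
By (17) and (G1), both $\|x^\circ-x^*\|^2$ and $\|v\|^2$ are at most $(1+o(1))\|m\|^2$. So (7) holds with $w=(1+C\eta)q$ and $Z=C(pe^{-q}+z/\eta^3)$. Choosing $\eta$ small in terms of $\zeta$ proves (b).

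**Proof of (c).** Fix $\iota>0$, small in terms of $\zeta$ and the range of $\nu$. Condition on noise vectors satisfying (G3). Put $\hat\nu=\|\xi'\|^2/\|\xi\|^2=\nu+O(\varrho)$, so that $\sigma_t^2=\sigma_0^2(1+t^2\hat\nu)$. Define
$$S_\tau(\lambda)=\sum_{j:\ x_j^*=0}(|g_j+\tau g_j'|-\lambda)_+^2,\qquad\psi(u)=\mathbb E(|U|-u)_+^2.$$
The conditional mean of $S_\tau(\lambda)$ is $(p-s)\sigma_\tau^2\psi(\lambda/\sigma_\tau)$. The function $\sqrt{S_\tau(\lambda)}$ is $O(1)$-Lipschitz in the underlying standard normal variables. So whenever this mean is at least a positive power of $p$, the sum is within a factor $1\pm\varrho$ of it with probability tending to one.

The formula
$$\psi(u)=\sqrt{2/\pi}\;e^{-u^2/2}\int_0^\infty\theta^2e^{-u\theta-\theta^2/2}\,d\theta$$
shows that $\psi(u)e^{u^2/2}$ is decreasing and that $\psi(u)=e^{-u^2/2+O(\log u)}$ as $u\to\infty$. Set
$$q_0=\beta+\iota\log p,\quad q_1=\beta+2\iota\log p,\quad\lambda_0=\sigma_0\sqrt{2q_0},\quad\lambda_1=\sigma_t\sqrt{2q_1}.$$
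Both $\lambda_0$ and $\lambda_1$ belong to $\Lambda$ for large $p$. Let $P$ be the conditional mean of $S_0(\lambda_0)$. Then $P=p^{1+o(1)}e^{-q_0}\ge p^{\alpha+\zeta/2}$.

*Step 1: $W(\lambda_0)$ is very negative.* We have $W(\lambda_0)=\beta(D_0-D_t)$, where
$$D_\tau=\max_v\Big\{2\langle g+\tau g',v\rangle-2\lambda_0(\|x^*+v\|_1-\|x^*\|_1)-\|Av\|^2-\tau\|A'v\|^2\Big\}.$$
For $D_0$, a maximizer is $K$-sparse by Lemma B.1. We apply (G1) and maximize coordinatewise. For $D_t$, we test a multiple of $\operatorname{soft}(g+tg',\lambda_0)$ restricted to the zero coordinates of $x^*$; this vector is also $K$-sparse. We obtain
$$D_0\le\frac{S_0(\lambda_0)+O(s\log p)}{1-\varrho},\qquad D_t\ge\frac{S_t(\lambda_0)}{(1+\varrho)(1+t\nu)}.$$
By monotonicity of $\psi(u)e^{u^2/2}$, the conditional mean of $S_t(\lambda_0)$ is at least
$$P\exp\Big(\frac{q_0t^2\hat\nu}{1+t^2\hat\nu}\Big)\ge P\Big(1+t\hat\nu\,\frac{q_0}{\beta+\hat\nu}\Big)\ge P\big(1+(1+\iota/2)\,t\nu\big).$$
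The last step holds for large $p$ because $\beta\le\log p$. Since $\varrho=o(t)$ and $s\log p=o(tP)$, there is a constant $c_0>0$ such that
$$W(\lambda_0)\le-c_0P. \tag{18}$$

*Step 2: large values of $\lambda$ are not competitive.* Let $N$ count the indices with $|g_j+tg_j'|>\lambda_1-(1+t\nu)\omega$. Its conditional mean is $O(pe^{-q_1})$. So $N\le pe^{-q_1}\log p$ with probability tending to one.

For every $\lambda\ge\lambda_1$ in $\Lambda$, (17) shows that $v=x_{\lambda,t}-x^*$ satisfies
$$\|v\|_0\le2s+N+\|v\|^2/(\log p)^2.$$
Since $\Phi(\lambda)\ge L(x_{\lambda,t})$, (G1) and (G2) give
$$\begin{aligned}W(\lambda)&\ge\|A'v\|^2-2\|g'\|_\infty\sqrt{\|v\|_0}\,\|v\|\\&\ge\tfrac\nu2\|v\|^2-O\big(\sqrt{(s+N)\log p}\big)\|v\|\\&\ge-O\big((s+N)\log p\big)=-o(P).\end{aligned}$$
By (10) and (18), every $1$-solution therefore has $\hat\lambda<\lambda_1$.

*Step 3: the error is large.* For $\tau\in\{0,t\}$, (17) and (G1) bound $\operatorname{err}(x_{\hat\lambda,\tau})$ below by a positive constant times $S_\tau(\hat\lambda)\ge S_\tau(\lambda_1)$. The conditional mean of $S_\tau(\lambda_1)$ is at least
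$$p^{1-o(1)}\exp\big(-q_1(1+t^2\hat\nu)\big)\ge p^{1-O(\iota)}e^{-\beta},$$
which is at least a positive power of $p$. Hence $\operatorname{err}(x_{\hat\lambda,\tau})\ge p^{1-O(\iota)}e^{-\beta}$. By (10), the same bound holds for $\hat x$. Since $\iota$ can be arbitrarily small, (c) follows. ∎

### B.2 PROOF OF THEOREM 3.3

We verify (7). Fix a grid pair, and let $x=x_{\lambda,\tau}$ and $f=\tilde y-Bx$.

Write $x$ as a positive combination of extreme points $a_j$ of the unit ball of $R_\lambda$, with coefficients summing to $R_\lambda(x)$. Since $B^\top f\in\partial R_\lambda(x)$, each of these points satisfies $\langle B^\top f,a_j\rangle=1$. So $B^\top f$ is a subgradient at every nonnegative combination of them. Consequently,
$$\mu\Big(f+\sum_jc_jBa_j\Big)=\sum_jc_jBa_j\qquad\text{for all }c_j\ge0.$$
By Carathéodory's theorem for cones, $Bx$ is a strictly positive combination of $k\ge0$ linearly independent vectors $Ba_j$. The Jacobian $J$ is the identity on their span, so $k\le\operatorname{df}$. It follows that
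$$m\in F_S:=\operatorname{span}(Ax^*)+\sum_{j\in S}AE_j\quad\text{for some }S\subseteq\{1,\dots,M\}\text{ with }|S|\le\operatorname{df}.$$

Let $P_S$ be the orthogonal projection onto $F_S$. Then
$$\mathbb E\exp\Big(\frac{1-\eta}2\|P_S\xi\|^2\Big)\le\eta^{-(1+d|S|)/2},\qquad\sum_Se^{-q|S|}\le\exp(Me^{-q}).$$
Put $w_0=2q+d\log(1/\eta)\ge1$. By a weighted union bound, with probability at least $1-e^{-z}\ge1-\delta/2$, every $S$ satisfies
$$(1-\eta)\|P_S\xi\|^2\le w_0|S|+3(Me^{-q}+z).$$
On this event, Young's inequality gives
$$\langle\xi,m\rangle\le\|P_S\xi\|\,\|m\|\le\frac{\operatorname{df}}2+\frac{w_0\|m\|^2}{2(1-\eta)}+\frac32(Me^{-q}+z).$$
The left side of (6) is at least $(1-2\eta)\operatorname{df}$. Substituting yields (7) with $w=(1+C\eta)w_0$ and $Z=C(Me^{-q}+z/\eta)$. We may assume $\kappa w_0\le\beta$, since the claim is otherwise trivial. Proposition 2.5 completes the proof. ∎

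### B.3 PROOF OF THEOREM 3.4

(a) The vector $m$ lies in the range of $A$. With probability at least $1-e^{-z}$, the projection of $\xi$ onto that range has squared norm at most $2\operatorname{rank}A+4z$. By (6) and Young's inequality,
$$\operatorname{df}\le2\langle\xi,m\rangle+\eta\|m\|^2+\frac{2z}\eta\le\Big(\frac{\eta\beta}\kappa+\eta\Big)\|m\|^2+\frac{\kappa(2\operatorname{rank}A+4z)}{\eta\beta}+\frac{2z}\eta.$$
This is (7) with $\kappa w/\beta\le2\eta$. Apply Proposition 2.5.

(b) With probability tending to one, $\|\xi\|\le2\sqrt p$, and so $\operatorname{err}^*=0$. Put $\Gamma=\|\xi+t\xi'\|-\|\xi\|$. Since $\beta=o(\sqrt p)$,
$$\beta\Gamma=\frac{2\langle\xi,\xi'\rangle+t\|\xi'\|^2}{\|\xi\|+\|\xi+t\xi'\|}=(1+o_{\mathbb P}(1))\frac{t\sqrt p}{1+\sqrt{1+t^2}}.$$
With $u=\|\xi\|-\lambda$, direct minimization gives
$$W(\lambda)=\beta\Big[u_+^2-\frac{(u+\Gamma)_+^2}{1+t}\Big].$$
For $\Gamma>0$, its unique minimizer is $u=\beta\Gamma$. The corresponding $\lambda$ belongs to $\Lambda$ with probability tending to one. At this point $\|x_{\hat\lambda}\|=u$ and $\|\hat x\|=(u+\Gamma)/(1+t)=u$. The claim follows from $(1+\sqrt2)^2<6$. ∎

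## C PROOF OF THEOREM 4.1

(a) Let $W_c(\lambda)=\beta[V(\lambda,t)-V(\lambda,-t)]-\|\xi'\|^2$. As in (10),
$$W_c(\hat\lambda)\le\inf_\Lambda W_c+2\epsilon,\qquad\|A'(\hat x-x_{\hat\lambda,t})\|^2\le4\epsilon. \tag{19}$$

**Cancellation.** Fix $\lambda$ and condition on $\xi$. Define
$$F_\pm(\xi')=\beta\min_v\Big\{\tfrac12\|Av\|^2\pm\tfrac t2\|A'v\|^2-\langle\xi,Av\rangle-t\langle\xi',A'v\rangle+R_\lambda(x^*+v)\Big\}.$$
Let $e_\pm(\xi')$ be the value of $A'v$ at a minimizer; it does not depend on the minimizer chosen. Expanding the squares gives
$$W_c(\lambda)=F_+(\xi')-F_-(-\xi'),\qquad\|e_\pm(\pm\xi')\|^2=\operatorname{err}(x_{\lambda,\pm t}).$$
Evaluating each of the two objectives at the other's minimizer gives
$$\|e_+\|^2\le F_+-F_-\le\|e_-\|^2.$$
Since $\xi'$ and $-\xi'$ have the same law, the upper inequality implies
$$\mathbb EW_c(\lambda)\le\mathbb E\operatorname{err}(x_{\lambda,-t}). \tag{20}$$
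The lower inequality, applied at $-\xi'$, implies
$$W_c(\lambda)\ge\|e_+(-\xi')\|^2+F_+(\xi')-F_+(-\xi'). \tag{21}$$
The last difference has mean zero, so no degrees-of-freedom term appears.

**Concentration.** We have $\nabla F_+=-e_+$, and $e_+$ is $1$-Lipschitz, as in Appendix A.2. Let $\bar e$ be the conditional mean of $\|e_+\|$. The Maurey–Pisier inequality (Pisier, 1986) states that a locally Lipschitz function $F$ of a standard Gaussian vector satisfies
$$\mathbb E\exp(F-\mathbb EF)\le\mathbb E\exp(\pi^2\|\nabla F\|^2/8).$$
Gaussian concentration gives $\mathbb E\exp\big((\|e_+\|-\bar e)_+^2/4\big)\le2$. For $\eta\le1/4$, these two facts yield
$$\mathbb E\exp\big(\pm\eta(F_+-\mathbb EF_+)\big)\le2\exp(3\eta^2\bar e^2).$$
So for any $u>0$, with probability at least $1-Ce^{-u}$, both signs satisfy
$$|F_+(\pm\xi')-\mathbb EF_+|\le3\eta\bar e^2+u/\eta,\qquad\big|\|e_+(\pm\xi')\|-\bar e\big|\le\sqrt{2u}.$$
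On that event, (21) gives $W_c(\lambda)\ge(1-C\eta)\operatorname{err}(x_{\lambda,t})-Cu/\eta$. A union bound over $\Lambda_0$ and integration of the tail give
$$\mathbb E\max_{\lambda\in\Lambda_0}\big[(1-C\eta)\operatorname{err}(x_{\lambda,t})-W_c(\lambda)\big]\le CH/\eta. \tag{22}$$

**Rounding.** Round $\hat\lambda$ down to $\lambda\in\Lambda_0$. Put $\Theta=(\|y\|^2+\|y'\|^2)/Y$, so that $\mathbb E\Theta\le1$. By (9) and (12),
$$\|A'(x_{\hat\lambda,t}-x_{\lambda,t})\|^2\le\Theta.$$
Comparing $x=x_{\lambda,-t}$ with zero and using $tb\le1/2$, we get
$$R_\lambda(x)\le(\|y\|+t\sqrt b\,\|y'\|)\|Ax\|-\tfrac14\|Ax\|^2\le2Y\Theta.$$
Hence $V(\hat\lambda,-t)\le V(\lambda,-t)+2\Theta/\beta$, and so $W_c(\lambda)\le W_c(\hat\lambda)+2\Theta$. Combining these bounds with (19), (20) and (22) proves (a).

(b) The vector $A^\top\xi-tA'^\top\xi'$ has the same law as $cA^\top\xi$. Put $\gamma=1-tb$ and $\vartheta=\gamma/c\in(0,1]$. In the problem defining $x_{c\lambda,-t}=x^*+v$, substitute $v=(c/\gamma)v'$. By homogeneity of $R_\lambda$, the vector $v'$ solves, in law,
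$$\min_{v'}\ \tfrac12\|Av'\|^2-\langle\xi,Av'\rangle+R_\lambda(\vartheta x^*+v').$$
This is the training problem with signal $\vartheta x^*$.

Let $\mathcal K=\{f:A^\top f\in\partial R_\lambda(0)\}$. By duality, $Av'=\xi-f_\vartheta$, where $f_\vartheta$ is the projection of $\xi+\vartheta Ax^*$ onto $\mathcal K$. Equivalently, $f_\vartheta$ minimizes
$$\tfrac12\|f-\xi\|^2-\vartheta\langle Ax^*,f\rangle\quad\text{over }\mathcal K.$$
Comparing the minimizers at $\vartheta$ and at $1$ gives $\|f_\vartheta-\xi\|\le\|f_1-\xi\|$. (For related monotonicity in proximal denoising, see Oymak & Hassibi, 2016.) Since $\|A'v\|^2=b\|Av\|^2$, we conclude that
$$\mathbb E\operatorname{err}(x_{c\lambda,-t})\le\frac{c^2}{\gamma^2}\,\mathbb E\operatorname{err}(x_\lambda)=\frac{\beta^2+b}{(\beta-b)^2}\,\mathbb E\operatorname{err}(x_\lambda).$$
Now apply (a).

(c) Let $v=x_{\lambda,-t}-x^*$, $s=\|x^*\|_0$ and $h=A^\top\xi-tA'^\top\xi'$. The entries of $h$ are centered normal variables with bounded variance. Optimality gives
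$$\tfrac12\|Av\|^2\le\langle h,v\rangle-\lambda\|v\|_1+2\lambda\sqrt s\,\|v\|\le\big(\|\operatorname{soft}(h,\lambda)\|+2\lambda\sqrt s\big)\|v\|.$$
When $\lambda$ is a sufficiently large constant multiple of $\sqrt{\log p}$, we have $\mathbb E\|\operatorname{soft}(h,\lambda)\|^2=O(1)$. Hence $\mathbb E\operatorname{err}(x_{\lambda,-t})=O(1+s\log p)$, and (a) completes the proof. ∎
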